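\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1.3in]{geometry}
\usepackage[sc,center,compact,medium]{titlesec}
\newtheorem{theorem}{\normalfont\scshape Theorem}[section]
\newtheorem{corollary}{\normalfont\scshape Corollary}[section]
\newtheorem{proposition}{\normalfont\scshape Proposition}[section]
\newtheorem{lemma}{\normalfont\scshape Lemma}[section]
\newtheorem{condition}{\normalfont\scshape Assumption}
\newtheorem{remark}{\normalfont\scshape Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\NN}{\mathscr{N}}
\newcommand{\An}{\mathcal{A}_n}
\newcommand{\Tnm}{\mathscr{T}^{\ast}_{n,m}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

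\begin{center}
{\LARGE\textsc{bootstrap diagnostic tests with\\[4pt] a random number of repetitions}}

\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

A normality test applied to $m$ bootstrap repetitions of an estimator is known
to leave later inference unaffected, provided the bootstrap distribution
approaches the Gaussian law faster than $m^{-1/2}$. This paper removes that
hypothesis by drawing $m$ at random. For the nonparametric bootstrap, the
resulting test (a) is asymptotically independent of all asymptotically linear
statistics, for every estimator and every sequence of distributions of i.i.d.\
data, whether or not the Gaussian approximation holds, and (b) retains the
usual critical values and consistency. We determine exactly how much
randomization is needed. For $m\le n^{\bar\zeta}$ with $\bar\zeta<1/2$,
property (a) holds if and only if the probability that $(\log\log m)^2$ falls in
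an interval of unit length vanishes, uniformly over such intervals. Thus
$m=\lfloor n^{\zeta}\rfloor$ with a continuously distributed exponent works,
whereas every deterministic choice fails. As a consequence, Gaussian inference
conditional on passing the test is asymptotically exact, uniformly over the
distributions with non-negligible probability of passing, in models with
possibly weak instruments, boundary parameters or singular Jacobians.

\bigskip
\noindent\textsc{Keywords}: Bootstrap diagnostics; Pre-testing bias; Uniform
inference; Analytic continuation.

\section{introduction}\label{sec:intro}

\textsc{Suppose that a researcher} wishes to check the Gaussian approximation to
the law of an estimator $\hat\theta_n$ before relying on it. Cavaliere, Fanelli
and Georgiev (2025) [CFG] propose to draw $m$ bootstrap repetitions of the
standardized estimator and to test them for normality. Let $\hat G_n$ be the
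cumulative distribution function [cdf] of one repetition given the data $D_n$.
For the Kolmogorov-Smirnov [\textsf{KS}] test, their main result (Theorems 3.1
and 4.1) reads as follows. If $m\to\infty$ and, for some $\alpha>0$,
\begin{equation}\label{eq:rate}
\hat d_n:=\|\hat G_n-\Phi\|_\infty=O_p(n^{-\alpha}),\qquad m/n^{2\alpha}\to0,
\end{equation}
then the test statistic has the Kolmogorov limit law and is asymptotically
independent of the data. Conditioning on a non-rejection then causes no
pre-testing bias. Their Theorem 3.2 adds that the test is consistent when
$\hat G_n$ has an almost surely non-Gaussian limit.

Condition (\ref{eq:rate}) assumes the property that is being tested, and it
describes distributions against which the test has no power. Between these and
the distributions that are rejected almost surely lies a range where the outcome
is both uncertain and informative. This is where pre-tests usually do their
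damage; see Leeb and P\"otscher (2005) and Guggenberger (2010). Bootstrap
diagnostics are no exception. We show that, in one of the examples of CFG and
for every deterministic $m\to\infty$ with $m=o(n)$, a $5\%$ $t$-test can have
limiting size $100\%$ conditionally on a non-rejection, although the estimator
and its bootstrap analog are both asymptotically normal.

Our main result is that (\ref{eq:rate}) can be dropped from the no-bias
conclusion, together with the null hypothesis itself, if $m$ is random. Take
i.i.d.\ data, the nonparametric bootstrap and, for instance,
$m=\lfloor n^\zeta\rfloor$ with $\zeta$ uniform on $[0.25,0.45]$. The test
decision is then asymptotically independent of every statistic whose limit is
governed by the central limit theorem [CLT]. The estimator being diagnosed may
be any measurable function of the sample, and the distribution of the data may
change arbitrarily with $n$. We also identify all the randomizations with this
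property, among those bounded by a power of $n$ below $1/2$. They are the ones
under which $(\log\log m)^2$ becomes arbitrarily dispersed.

A second result concerns estimators that behave in the limit like a function
$f$ of a Gaussian vector. We show that the test rejects with probability
approaching one unless $f$ is affine. The two results together give
post-diagnostic inference that is exact uniformly over the parameter space,
wherever the test has a non-negligible chance of being passed.

The reason behind the main result is that resampling smooths. As the sample
moves in a direction relevant to the CLT, the bootstrap distribution of
\emph{any} estimator is, up to a small error, an analytic function of the
displacement. We prove that an analytic family of distributions which is within
$e^{-\ell}$ of normality on a small set is within
$e^{-\ell+O(\ell/\log\ell)}$ of normality throughout. Hence sampling variation
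in these directions moves $(\log\log\hat d_n^{-2})^2$ by only $O_p(1)$. The test
in effect compares this quantity with $(\log\log m)^2$, and a dispersed $m$
makes the comparison insensitive to bounded movements.

Diagnostic use of the bootstrap goes back to Beran (1997), who links bootstrap
convergence to local equivariance. Tests based on few repetitions are developed
by Angelini, Cavaliere and Fanelli (2022, 2024) for state space models and
proxy-SVARs, by CFG in general, and by Junare (2026) for non-Gaussian SVARs. The
no-bias results in this line of work are derived under the null. So are the
conservativeness result of de Chaisemartin and D'Haultf\oe uille (2024) and the
pre-test independence that Sarfati and Vilfort (2026) obtain by residualizing
the estimator on an asymptotically normal diagnostic. I.~Andrews (2018) bounds
the coverage distortion of two-step procedures in GMM by means of
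identification-robust statistics. Randomizing a selection rule to weaken its
dependence on the data is a known idea; see Tian and Taylor (2018) and, for
random thresholds, Impagliazzo, Lei, Pitassi and Sorrell (2022) and Aamand et
al.\ (2025). A random threshold is useful only if the fluctuations of the
thresholded statistic are under control. Our contribution is to show that the
bootstrap provides this control for every estimator, and to find its exact
scale.

\paragraph*{structure of the paper.}
Section~\ref{sec:example} presents the running example and
Section~\ref{sec:test} defines the test. The main theorems are in
Section~\ref{sec:post}. Extensions and applications follow in
Sections~\ref{sec:ext} and~\ref{sec:app}, and Section~\ref{sec:conc} lists what
remains open. Appendix~\ref{app:not} fixes notation, while
Appendices~\ref{app:main} and~\ref{app:add} contain the proofs.

\section{an example based on a boundary parameter}\label{sec:example}

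As in D.W.K.~Andrews (2000) and Section 6.2 of CFG, let $y_1,\dots,y_n$ be
i.i.d.\ $\NN(\theta_n,1)$ with $\theta_n\ge0$. Set
$\hat\theta_n:=\max\{0,\bar y_n\}$, $T_n:=\sqrt n(\hat\theta_n-\theta_n)$ and
$W_n:=\sqrt n\,\bar y_n$. For the nonparametric bootstrap, the Berry-Esseen
theorem gives
\begin{equation}\label{eq:exG}
\PP^\ast(\sqrt n\,\hat\theta_n^\ast\le u)
=\Phi(u-W_n)\II_{\{u\ge0\}}+O_p(n^{-1/2})
\end{equation}
uniformly in $u$. The departure from normality is an atom of size
$\Phi(-W_n)$, which a \textsf{KS} test on $m$ repetitions detects when it is
large relative to $m^{-1/2}$. Let $\An$ be the event that the level-$\eta$ test
of Section~\ref{sec:test} does not reject.

\begin{proposition}\label{prop:fail}
Let $m\to\infty$ be deterministic with $m=o(n)$, and define $q_m$ by
$\Phi(-q_m)=m^{-1/2}$. For a fixed $x\in\RR$, let $\theta_n=(q_m-x)/\sqrt n$.
Then $T_n\dto Z\sim\NN(0,1)$ and $\hat d_n\pto0$, but
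\[
\PP(\An)\to(1-\eta)\Phi(-x),\qquad
\PP(T_n\le s\,|\,\An)\to\PP(Z\le s\,|\,Z>x).
\]
The same holds for the parametric bootstrap version in CFG, where
$\hat d_n=\Phi(-\sqrt n\,\hat\theta_n)$.
\end{proposition}

With $x=0$ and $\eta=0.05$, almost half of the samples pass, and among them the
size of a right-sided test is doubled. With $x=1.96$, the usual $95\%$ interval
has limiting conditional coverage zero. This does not contradict CFG, because
(\ref{eq:rate}) fails along these sequences.

\section{testing with a random number of repetitions}\label{sec:test}

\subsection{preliminaries}

Let $\hat F_n(u):=\PP^\ast(\hat\theta_n^\ast\le u)$ be the bootstrap cdf of a
scalar estimator. The distance of a cdf $F$ from the Gaussian family is
\[
d(F):=\inf_{\mu\in\RR,\ \sigma>0}\ \sup_{u\in\RR}
\Big|F(u)-\Phi\Big(\frac{u-\mu}{\sigma}\Big)\Big|.
\]
As in Section 5.3 of CFG, we standardize by a location and a scale of
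$\hat F_n$ itself. Since moments need not exist, we use the quartiles
$\hat q_1\le\hat q_3$ and set
\[
\hat\mu_n:=\frac{\hat q_1+\hat q_3}{2},\qquad
\hat\sigma_n:=\frac{\hat q_3-\hat q_1}{2\Phi^{-1}(3/4)},\qquad
T_n^\ast:=\frac{\hat\theta_n^\ast-\hat\mu_n}{\hat\sigma_n},
\]
with $\hat\sigma_n:=1$ if $\hat q_1=\hat q_3$. Let $\hat G_n$ be the conditional
cdf of $T_n^\ast$ and $\hat d_n:=\|\hat G_n-\Phi\|_\infty$. By
Lemma~\ref{lem:ks}, there is an absolute constant $C_0$ such that
\begin{equation}\label{eq:equiv}
d(\hat F_n)\le\hat d_n\le C_0\,d(\hat F_n).
\end{equation}
In particular, if (\ref{eq:rate}) holds for some centering and scaling computed
from the data, it holds for this one.

\subsection{the diagnostic test}

Let $m=m_n$ be a random positive integer, independent of the data and of the
resampling. Draw $m$ conditionally independent copies of $T_n^\ast$, with
empirical cdf $\hat G_{n,m}^\ast$, and define
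\[
\Tnm:=\sqrt m\,\|\hat G_{n,m}^\ast-\Phi\|_\infty,\qquad
\An:=\{\Tnm\le c_\eta\}.
\]
Here $\eta\in(0,1)$, and $c_\eta$ is the $1-\eta$ quantile of a variable
$\mathscr K$ with the Kolmogorov distribution. Given $m$, this is the test of
CFG. Their null and consistency results carry over at once.

\begin{proposition}\label{prop:old}
Let $m\pto\infty$. For any data and any bootstrap scheme:
\begin{description}
\item (i) If $\sqrt m\,\hat d_n\pto0$, then
$\Tnm\overset{d^\ast}{\rightarrow}_p\mathscr K$ and
\begin{equation}\label{eq:full}
\sup\nolimits_{E\in\sigma(D_n)}|\PP(E\cap\An)-\PP(E)\PP(\An)|\to0.
\end{equation}
\item (ii) If $1/\hat d_n=O_p(1)$, then $\PP(\An)\to0$.
\end{description}
\end{proposition}

We now turn to what can be said with no hypothesis on $\hat d_n$.

\section{post-diagnostics inference}\label{sec:post}

In this section $D_n=(X_1,\dots,X_n)$ is an i.i.d.\ sample from a distribution
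$P_n$ on an arbitrary measurable space. The estimator is
$\hat\theta_n=t_n(X_1,\dots,X_n)$ for an arbitrary measurable real function
$t_n$, and $\hat\theta_n^\ast=t_n(X_1^\ast,\dots,X_n^\ast)$, where the
$X_i^\ast$'s are drawn with replacement from the sample.

Call $S_n:=n^{-1/2}\sum_{i=1}^n\psi_n(X_i)\in\RR^p$ a \emph{standard sum} if
$\psi_n(X_1)$ has mean zero and variance $I_p$, and $|\psi_n(X_1)|^2$ is
uniformly integrable in $n$. Then $S_n\dto Z\sim\NN(0,I_p)$. Call a statistic
$\hat\rho_n$ \emph{CLT-driven} if $\hat\rho_n=f(S_n)+o_p(1)$ for a standard sum
$S_n$ and a measurable, almost everywhere [a.e.] continuous
$f:\RR^p\to\RR$. Its limit cdf is $F_\rho(s):=\PP(f(Z)\le s)$. The class
contains the usual asymptotically linear estimators and $t$, Wald and score
statistics. It also contains their non-Gaussian versions under weak instruments
or near a boundary.

\subsection{absence of pre-testing bias}

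Both of the following assumptions restrict only the law of $m$, which the
researcher chooses.

\begin{condition}\label{ass:size}
$m\pto\infty$, and $3\le m\le n^{\bar\zeta}$ for some $\bar\zeta<1/2$ and all
large $n$.
\end{condition}

\begin{condition}\label{ass:disp}
$\sup_{x\in\RR}\PP\big(|(\log\log m)^2-x|\le1\big)\to0$.
\end{condition}

They hold for $m=\lfloor n^\zeta\rfloor$ if $\zeta$ has a fixed continuous
distribution on a compact subset of $(0,1/2)$. Indeed,
$\log\log m=\log\log n+\log\zeta+o(1)$, so the event in
Assumption~\ref{ass:disp} confines $\log\zeta$ to an interval of vanishing
length. Our main result is the following.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:size}, the following statements are equivalent.
\begin{description}
\item (a) Assumption~\ref{ass:disp} holds.
\item (b) For every sequence $P_n$, every sequence of estimators $t_n$ and every
CLT-driven statistic $\hat\rho_n$,
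\begin{equation}\label{eq:main}
\PP(\{\hat\rho_n\le s\}\cap\An)-F_\rho(s)\,\PP(\An)\to0
\end{equation}
at all continuity points $s$ of $F_\rho$.
\end{description}
In this case (\ref{eq:main}) is uniform in $s$ whenever $F_\rho$ is continuous.
\end{theorem}

Hence $\PP(\hat\rho_n\le s|\An)\to F_\rho(s)$ as soon as $\PP(\An)$ is bounded
away from zero. This is the conclusion of Corollary 4.1 in CFG, obtained here
without bootstrap consistency, without a rate of convergence, and without moment
or smoothness conditions on $\hat\theta_n$.

\begin{remark}
Statement (b) cannot be strengthened to (\ref{eq:full}), for any
$m$ as in Assumption~\ref{ass:size}. Let $\hat\theta_n$ be the mean of
observations that equal $n$ with probability $1/n$ and are $\NN(0,1)$ otherwise.
Samples with no outlier pass with limiting probability $1-\eta$. With $j\ge1$
outliers the bootstrap law tends to the Poisson law of mean $j$, and the test
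rejects. The decision may therefore depend on rare observations, but not on the
averages that drive Gaussian inference.\eop
\end{remark}

\begin{remark}
The standardization enters the proof only through (\ref{eq:equiv}), and an
additional $o_p(m^{-1/2})$ term in its upper bound is harmless. Thus the
quartiles may be simulated from $M$ separate repetitions, with $M/m\to\infty$.
An arbitrary standard error cannot be allowed, since one that is doubled
whenever $\bar y_n>0$ would make the test reveal the sign of $\bar y_n$.\eop
\end{remark}

\subsection{uniformly exact gaussian inference}

By Theorem~\ref{thm:main}, passing the test does not alter the limit law of a
$t$-ratio. It remains to show that this law is Gaussian whenever the test can be
passed. Let $\theta_n$ be the true parameter under $P_n$.

\begin{condition}\label{ass:lim}
There are constants $r_n>0$, a standard sum $S_n$ and a measurable, a.e.\
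continuous $f$, not a.e.\ constant, such that
\[
r_n(\hat\theta_n-\theta_n)=f(S_n)+o_p(1),\qquad
r_n(\hat\theta_n^\ast-\theta_n)=f(S_n^\ast)+o_p(1),
\]
where $S_n^\ast:=n^{-1/2}\sum_{i=1}^n\psi_n(X_i^\ast)$.
\end{condition}

\begin{theorem}\label{thm:dich}
Let Assumptions~\ref{ass:size}--\ref{ass:lim} hold, and set
$T_n:=(\hat\theta_n-\theta_n)/\hat\sigma_n$.
\begin{description}
\item (i) If $f$ is not a.e.\ equal to an affine function, then $\PP(\An)\to0$.
\item (ii) If $f(x)=a+b'x$ a.e., then
\[
\sup\nolimits_s\big|\PP(\{T_n\le s\}\cap\An)-\Phi(s-a/|b|)\,\PP(\An)\big|\to0.
\]
\end{description}
\end{theorem}

Theorem 3.2 of CFG assumes that the random limit of the bootstrap law is almost
surely non-Gaussian. Under Assumption~\ref{ass:lim}, part (i) derives
consistency from non-normality of the estimator alone. For a related linearity
criterion, which concerns consistency of the bootstrap, see Fang and Santos
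(2019). The subsequence argument of Andrews, Cheng and Guggenberger (2020) now
gives a uniform statement.

\begin{corollary}\label{cor:unif}
Let Assumptions~\ref{ass:size} and~\ref{ass:disp} hold. Let $\mathcal P$ be a
family of distributions such that, for any $P_n\in\mathcal P$, every subsequence
has a further subsequence along which Assumption~\ref{ass:lim} holds with $f$
either linear or not a.e.\ affine. Then, for every $\epsilon>0$,
\begin{equation}\label{eq:unif}
\sup_{P\in\mathcal P:\ \PP_P(\An)\ge\epsilon}\ \sup_{s\in\RR}\,
|\PP_P(T_n\le s\,|\,\An)-\Phi(s)|\to0.
\end{equation}
\end{corollary}

In (\ref{eq:unif}), $\hat\sigma_n$ may be replaced by any standard error that
equals $(|b|+o_p(1))/r_n$ in the linear case.

\subsection{an example based on a boundary parameter (cont'd)}

If $\sqrt n\,\theta_n\to\lambda\in[0,\infty]$, Assumption~\ref{ass:lim} holds
with $r_n=\sqrt n$ and $f(x)=\max\{-\lambda,x\}$. This function is linear for
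$\lambda=\infty$ and not affine otherwise. Therefore (\ref{eq:unif}) holds over
all $\theta\ge0$, in contrast with Proposition~\ref{prop:fail}.

The mechanism can be seen directly. Let $m=\lfloor n^\zeta\rfloor$ and
$n\theta_n^2=\tau\log n$ with $\tau>0$. The atom in (\ref{eq:exG}) has size
$n^{-\tau/2+o_p(1)}$, so the test is passed with limiting probability
$(1-\eta)\PP(\zeta<\tau)$. The decision is informative about $\tau$, while $T_n$
affects only the $o_p(1)$ term.

\section{extensions}\label{sec:ext}

\subsection{subsampling and the jackknife}

The proof that (a) implies (b) uses the resampling scheme only in
Lemma~\ref{lem:approx}. That lemma needs the observations to be treated
symmetrically. It also needs a resample to contain, except with probability
$O(1/n)$, at most $0.4n$ distinct members of any given group of
$n/2+O(\sqrt n)$ observations. The implication therefore holds, with the same
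proof, for the $b$-out-of-$n$ bootstrap with $b\le n$, and for subsampling or
the delete-$(n-b)$ jackknife with $b\le3n/4$. CFG ask whether their findings
extend to such methods.

\subsection{parametric bootstraps}

When the bootstrap law is exactly analytic in a finite-dimensional statistic, no
upper bound on $m$ is needed and the decision is asymptotically independent of
the whole sample. The data need not be i.i.d. Analytic families and the norm
$|\cdot|_{\mathsf{TV}}$ are defined in Appendix~\ref{app:not}.

\begin{theorem}\label{thm:par}
Let $\hat F_n=F_{n,Z_n}$, where $Z_n\in\RR^p$ is $O_p(1)$ and has a density
bounded uniformly in $n$. Suppose that $F_{n,z}$, $z\in\mathbb C^p$, is a
non-random analytic family, that $F_{n,z}$ is a probability measure for real
$z$, and that $|F_{n,z}|_{\mathsf{TV}}\le e^{A(1+|z|^2)}$ for a constant $A$.
If $m\ge3$ satisfies Assumption~\ref{ass:disp}, then (\ref{eq:full}) holds.
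\end{theorem}

The conditions on $F_{n,z}$ are met if $\hat\theta_n^\ast=g_n(Z_n+Z^\ast)$ with
$Z^\ast\sim\NN(0,I_p)$, for any measurable $g_n$. Indeed, the $\NN(z,I_p)$
density extends to complex $z$, with $L^1$ norm $e^{|\operatorname{Im}z|^2/2}$.

\section{applications}\label{sec:app}

In both applications we require $\EE|\psi_n(X_1)|^{2+\kappa}\le C$ for fixed
$\kappa,C>0$, where $\psi_n$ is the standardized vector defined below.

\subsection{weak instruments}

Let $y_i=\beta x_i+u_i$, with a scalar instrument $w_i$ such that
$\EE[w_iu_i]=0$, and let $\hat\beta_n:=\sum w_iy_i/\sum w_ix_i$ (zero if the
denominator vanishes). The first stage $\gamma:=\EE[w_ix_i]$ is unrestricted,
and the errors may be heteroskedastic. Let the variance $\Omega$ of
$(w_iu_i,w_ix_i)'$ have eigenvalues in a fixed compact subset of $(0,\infty)$,
and set $\psi_n:=\Omega^{-1/2}(w_iu_i,w_ix_i-\gamma)'$.

\paragraph*{uniform validity.}
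With $\omega_1',\omega_2'$ the rows of $\Omega^{1/2}$,
\[
\hat\beta_n-\beta=\frac{\omega_1'S_n}{\sqrt n\,\gamma+\omega_2'S_n},
\]
and the same identity links $\hat\beta_n^\ast$ to $S_n^\ast$. Pass to a
subsequence along which $\Omega$ converges and
$\sqrt n\,\gamma\to\lambda\in[-\infty,\infty]$. For finite $\lambda$,
Assumption~\ref{ass:lim} holds with $r_n=1$ and
$f(x)=\omega_1'x/(\lambda+\omega_2'x)$, which is not affine. For infinite
$\lambda$, it holds with $r_n=\sqrt n|\gamma|$ and $f(x)=\pm\omega_1'x$. Hence
(\ref{eq:unif}) holds uniformly over the strength of the instrument.

\subsection{singular jacobians of any order}

Let $\hat\theta_n=g(\bar X_n)$ estimate $g(\mu)$, where $g$ is a non-constant
polynomial on $\RR^p$ and $X_i$ has mean $\mu$ and non-singular variance
$\Sigma$. Set $\psi_n:=\Sigma^{-1/2}(X_i-\mu)$. A leading case is the product of
two means.

\paragraph*{uniform validity.}
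The polynomial $x\mapsto g(\mu+n^{-1/2}\Sigma^{1/2}x)-g(\mu)$ is non-zero. Let
$1/r_n$ be the norm of its vector of coefficients. After multiplication by
$r_n$, it converges along a subsequence to a non-zero polynomial $f$ with
$f(0)=0$. Such an $f$ is either linear or not affine. Hence (\ref{eq:unif})
holds uniformly in $(\mu,\Sigma)$, however many derivatives of $g$ vanish or
nearly vanish at $\mu$.

\section{concluding remarks}\label{sec:conc}

With a deterministic number of repetitions, a bootstrap diagnostic test can
distort later inference severely once (\ref{eq:rate}) fails. Drawing that number
at random removes the distortion for every estimator, and
Assumption~\ref{ass:disp} states exactly how dispersed the draw must be.

The result has limits. Theorem~\ref{thm:main} concerns the \textsf{KS} norm and
i.i.d.\ data. For dependent data we have only Proposition~\ref{prop:old} and
Theorem~\ref{thm:par}. The bound $\bar\zeta<1/2$ comes from the approximation
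error in Lemma~\ref{lem:approx}, and we do not know whether it is necessary.
Finally, the statements are asymptotic, and the iterated logarithm in
Assumption~\ref{ass:disp} suggests that convergence can be slow for the least
favorable estimators.

\appendix
\section*{appendix}

\section{notation and definitions}\label{app:not}

$\PP^\ast$ is probability conditional on $D_n$, and
$\overset{d^\ast}{\rightarrow}_p$ is weak convergence of the conditional law, in
probability. The symbols $\PP$, $o_p$ and $O_p$ refer to the joint law of the
data, $m$ and the resampling. All results hold along subsequences as well.

For a finite complex measure $F$ on $\RR$, we write $F(u):=F((-\infty,u])$ and
$\|F\|_\infty:=\sup_u|F(u)|$, and $|F|_{\mathsf{TV}}$ is the total variation
norm. The definition of $d(F)$ extends to such measures, and
$|d(F)-d(F')|\le\|F-F'\|_\infty$. A family $F_z$ is \emph{analytic} if
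$\int g\,dF_z$ is analytic in $z$ for every bounded measurable $g$, and $F_z$ is
a real measure for real $z$. We put $(k)_a:=k(k-1)\cdots(k-a+1)$ and
\[
\Lambda(t):=\big(\log\log\max\{t,e^e\}\big)^2 .
\]
As a function of $\log t$, $\Lambda$ is non-decreasing and $1$-Lipschitz, and
its derivative vanishes at infinity.

\section{proofs of the main results}\label{app:main}

The first lemma reduces the test to a comparison of $m$ with
$d(\hat F_n)^{-2}$. Let $\pi(m,\hat F_n):=\PP(\An|D_n,m)$.

\begin{lemma}\label{lem:ks}
Inequality (\ref{eq:equiv}) holds. Moreover, given $(D_n,m)$, the repetitions
can be generated so that
\begin{equation}\label{eq:ks}
|\mathscr K_m-\sqrt m\,\hat d_n|\le\Tnm\le\mathscr K_m+\sqrt m\,\hat d_n,
\end{equation}
where $\mathscr K_m$ is the \textsf{KS} statistic of $m$ independent uniform
variables. Consequently, $\pi(m,F)\to1-\eta$ if $m\to\infty$ and
$m\,d(F)^2\to0$, whereas $\pi(m,F)\to0$ if $m\,d(F)^2\to\infty$.
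\end{lemma}

\noindent\textsc{Proof.}
The lower bound in (\ref{eq:equiv}) holds by definition. If $\hat F_n$ is within
$\epsilon\le1/8$ of the $\NN(\mu,\sigma^2)$ cdf, the quartiles of the two laws
differ by $O(\sigma\epsilon)$ and $\hat\sigma_n/\sigma$ is bounded away from
zero. Hence $\hat d_n=O(\epsilon)$. If $d(\hat F_n)\ge1/8$, the upper bound is
trivial.

Write $\hat G_{n,m}^\ast=E_m\circ\hat G_n$, with $E_m$ the uniform empirical
cdf. The triangle inequality gives
$|\Tnm-\sqrt m\,\hat d_n|\le\mathscr K_m$. For $0<u<1-\hat d_n$, choose $x$ with
$\Phi(x)=u+\hat d_n$. Then $\hat G_n(x)\ge u$, so that
$E_m(u)-u\le\hat G_{n,m}^\ast(x)-\Phi(x)+\hat d_n$. For larger $u$,
$E_m(u)-u\le\hat d_n$. A symmetric argument for $u-E_m(u)$ yields
$\mathscr K_m\le\Tnm+\sqrt m\,\hat d_n$, which proves (\ref{eq:ks}). The last
claim follows because $\mathscr K_m\dto\mathscr K$, whose cdf is
continuous.\eop

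\medskip
The next lemma is a classical estimate on the propagation of smallness. See
Nazarov, Sodin and Volberg (2003) for more refined results of this kind.

\begin{lemma}\label{lem:interp}
Let $h$ be analytic with $|h|\le M$ on $\{|z|\le\varrho\}$, and let
$0<\delta\le1\le r\le\varrho/6$. Suppose that $|h|\le\epsilon$ at $J$ points of
$[-r,r]$ that are at least $\delta/J$ apart. Then, for $|z|\le r$,
\[
|h(z)|\le\epsilon\,(4er/\delta)^J+2M(3r/\varrho)^J .
\]
\end{lemma}

\noindent\textsc{Proof.}
On $\{|z|\le r\}$, the Lagrange polynomial interpolating $h$ at the points
$z_1<\dots<z_J$ is bounded by
\[
\epsilon\sum_{i=1}^J\frac{(2rJ/\delta)^{J-1}}{(i-1)!\,(J-i)!}
=\epsilon\,\frac{(4rJ/\delta)^{J-1}}{(J-1)!}\le\epsilon\,(4er/\delta)^J .
\]
By Hermite's formula, the interpolation error equals
\[
\frac1{2\pi i}\oint_{|w|=\varrho}\frac{h(w)}{w-z}
\prod_{j=1}^J\frac{z-z_j}{w-z_j}\,dw .
\]
Its modulus is at most
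$M\frac{\varrho}{\varrho-r}\big(\frac{2r}{\varrho-r}\big)^J
\le2M(3r/\varrho)^J$.\eop

\medskip
Lemma~\ref{lem:interp} does not apply directly to $d(F_z)$, because the best
fitting mean and variance need not be analytic in $z$. The following lemma
constructs analytic substitutes on a large disc.

\begin{lemma}\label{lem:prop}
For $A,R\ge1$ and $\delta>0$ there are $\ell_0$ and $C_1$ such that the
following holds for $\ell\ge\ell_0$. Let $F_z$ be analytic on
$\{|z|\le\ell^{1/5}\}$, with $|F_z|_{\mathsf{TV}}\le e^{A(1+|z|^2)}$. Suppose
that there are at least $\delta\ell$ points of $[-R,R]$, at least $1/\ell$
apart, at which $F_z$ is a sub-probability measure with $d(F_z)\le e^{-\ell}$.
Then
\[
d(F_z)\le\exp(-\ell+C_1\ell/\log\ell)\quad\text{for all }z\in[-R,R].
\]
\end{lemma}

\noindent\textsc{Proof.}
Constants depend only on $(A,R,\delta)$, and $\ell$ is large. Put
$\epsilon:=e^{-\ell}$, $\varrho:=\ell^{1/5}$ and
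$J:=\lceil\ell/\log\ell\rceil$.

\emph{Step 1: choice of nodes.} By Cauchy's estimate, $F_z$ is Lipschitz on
$[-R,R]$ in total variation. Split $[-R,R]$ into a bounded number of intervals
on each of which $F_z$ varies by at most $1/100$. One of them, say $\mathcal J$,
contains a fixed fraction of the given points. Since $J=o(\ell)$, we can select
among these $6J$ nodes $z_1,\dots,z_{6J}$ that are at least $\delta'/J$ apart,
for a constant $\delta'\in(0,1]$.

Choose $(\mu_k,\sigma_k)$ so that $F_{z_k}$ is within $2\epsilon$ of the
$\NN(\mu_k,\sigma_k^2)$ cdf. One affine change of variable, applied to all the
$F_z$'s, makes $(\mu_1,\sigma_1)=(0,1)$. All these Gaussian cdfs are then within
$1/50$ of $\Phi$, so $|\mu_k|\le1$ and $1/2\le\sigma_k\le2$. Let
$\varphi_z(s):=\int e^{isu}dF_z(u)$. Outside $(-\ell,\ell]$, the Gaussian law
has mass at most $\epsilon$ and $F_{z_k}$ has mass at most $5\epsilon$.
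Integration by parts on $(-\ell,\ell]$ therefore gives
\begin{equation}\label{eq:cf}
|\varphi_{z_k}(s)-e^{is\mu_k-s^2\sigma_k^2/2}|\le14\,\ell|s|\epsilon,
\qquad|s|\ge1 .
\end{equation}

\emph{Step 2: the scale is almost constant on a large disc.} Let
$\chi_s(z):=\varphi_z(s)\varphi_z(-s)$ and $j:=\lceil\varrho\rceil$, and
consider $h:=\chi_1^{j^2}-\chi_j$. This expression vanishes for a Gaussian law.
At the nodes we have $|\chi_1|\le1$, so (\ref{eq:cf}) gives
$|h|\le56\,\ell j^2\epsilon\le\ell^2\epsilon$. On $\{|z|\le\varrho\}$ we have
$|h|\le2e^{2Aj^2(1+\varrho^2)}=e^{O(\ell^{4/5})}$. Lemma~\ref{lem:interp}, with
$J$ of the nodes and $r=\varrho/6$, shows that
\[
|h(z)|\le e^{-4\ell/5+o(\ell)}+e^{O(\ell^{4/5})}2^{-J}\le1,
\qquad|z|\le\varrho/6 .
\]
On this disc, then, $|\chi_1|^{j^2}\le1+e^{2A(1+\varrho^2)}$, whence
$|\chi_1|\le2e^{4A}$. By Cauchy's estimate, $\chi_1'=O(1/\varrho)$ on
$\{|z|\le\varrho/12\}$. Since $\chi_1(z_1)=e^{-1}+o(1)$, there is a constant
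$c\in(0,1/24]$ such that
\[
|e\chi_1(z)-1|\le1/10,\qquad|z|\le2c\varrho .
\]

\emph{Step 3: an analytic Gaussian fit.} On $\{|z|\le2c\varrho\}$ define
$v:=1-\log(e\chi_1)$ and $\sigma:=v^{1/2}$, using principal branches. Then
$|v-1|\le1/9$. The function $\varphi_z(1)$ has no zeros there, so
\[
\varphi_z(1)=e^{i\mu(z)-v(z)/2}
\]
for an analytic $\mu$. For real $z$ we have $\chi_1(z)=|\varphi_z(1)|^2$, so
$\mu(z)$ is real and $\sigma(z)>0$. On $\mathcal J$, $\varphi_z(1)$ is within
$1/50$ of $e^{-1/2}$. We can thus choose the branch of $\mu$ for which
$|\mu|<\pi/2$ on $\mathcal J$. By (\ref{eq:cf}),
\begin{equation}\label{eq:fit}
|\mu(z_k)-\mu_k|+|\sigma(z_k)-\sigma_k|=O(\ell\epsilon).
\end{equation}
Moreover $\operatorname{Re}(i\mu)\le A(1+\varrho^2)+1$, so the
Borel-Carath\'eodory inequality gives $|\mu|=O(\varrho^2)$ on
$\{|z|\le c\varrho\}$.

\emph{Step 4: conclusion.} For $u\in\RR$, define
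\[
h_u(z):=F_z(u)-\Phi\Big(\frac{u-\mu(z)}{\sigma(z)}\Big),\qquad|z|\le c\varrho,
\]
where $\Phi$ is extended to an entire function. Integrating $\Phi'$ along a
vertical segment shows that $|\Phi(w)|\le1+|w|e^{-\operatorname{Re}(w^2)/2}$.
Write the argument of $\Phi$ as $w=w_0+w_1$, with $w_0:=u/\sigma$ and
$w_1:=-\mu/\sigma=O(\varrho^2)$. As $|v-1|\le1/9$, we have
$\operatorname{Re}(w_0^2)\ge|w_0|^2/2$, and so
$\operatorname{Re}(w^2)\ge|w_0|^2/4-5|w_1|^2$. It follows that
$|h_u|\le e^{O(\ell^{4/5})}$, uniformly in $u$. At the nodes,
$h_u=O(\ell\epsilon)$ uniformly in $u$, by (\ref{eq:fit}). Now apply
Lemma~\ref{lem:interp} with all $6J$ nodes, outer radius $c\varrho$ and $r=R$.
For $z\in[-R,R]$ we obtain
\[
\sup\nolimits_u|h_u(z)|\le O(\ell\epsilon)\,(4eR/\delta')^{6J}
+e^{-6\ell/5+o(\ell)}\le e^{-\ell+C_1\ell/\log\ell}.
\]
The left side is at least $d(F_z)$.\eop

\medskip
We shall use Lemma~\ref{lem:prop} together with the elementary fact that, for
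large $\ell$,
\begin{equation}\label{eq:scale}
\Lambda\big(e^{2\ell-2C_1\ell/\log\ell}\big)\ge\Lambda(e^{2\ell})-3C_1 .
\end{equation}
The next variance bound is a finite-population form of Hoeffding's bound for
U-statistics. We include a proof based on the up and down operators of Stanley
(2013, Chapter 4).

\begin{lemma}\label{lem:var}
Let $I$ be a uniform $k$-subset of $\{1,\dots,N\}$ and let $B$ be a uniform
$a$-subset of $I$, where $a\le k\le N$ and $a<N$. For every real function $g$,
\[
\mathbb V\big[\EE[g(B)|I]\big]\le\frac{N-k}{N-a}\,\mathbb V[g(B)].
\]
\end{lemma}

\noindent\textsc{Proof.}
Assume $a\ge1$, the other case being trivial. For $g$ defined on $j$-sets, let
$\mathsf Ug$ sum $g$ over the $j$-subsets of a $(j+1)$-set. Let $\mathsf D$ be
the adjoint of $\mathsf U$ for counting measure. Both operators preserve the
property of summing to zero, and direct counting gives
$\mathsf{DU}-\mathsf{UD}=(N-2j)\,\mathrm{id}$ on $j$-sets. Let $\lambda_j$ be the
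squared norm of $\mathsf U$ on the functions of $j$-sets that sum to zero. Then
$\lambda_j=\lambda_{j-1}+N-2j$ with $\lambda_0=0$, so $\lambda_j=j(N-j-1)$.
Conditional expectation from $j$-sets to $(j+1)$-sets is $\mathsf U/(j+1)$, and
its adjoint for the uniform laws is $\mathsf D/(N-j)$. Hence it multiplies
variances by at most
\[
\frac{\lambda_j}{(j+1)(N-j)}\le\frac{N-j-1}{N-j}.
\]
Take the product over $j=a,\dots,k-1$.\eop

\medskip
We now show that the bootstrap law is nearly analytic in the composition of the
sample. Fix $R\ge1$ and put
\[
N:=\lfloor n/2+R\sqrt n\rfloor,\qquad\mathcal I_n:=\{n-N,\dots,N\},\qquad
z_k:=(k-n/2)/\sqrt n .
\]
Take two lists $Y^+$ and $Y^-$ of $N$ observations each, and order them
independently and uniformly at random. For $k\in\mathcal I_n$, let
$\hat F^{(k)}$ be the bootstrap law computed from the first $k$ entries of $Y^+$
and the first $n-k$ entries of $Y^-$.

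\begin{lemma}\label{lem:approx}
There is an absolute constant $A$ with the following property. For
$n\ge n_0(R)$, any $t_n$ and any two lists, there is an analytic family $F_z$,
not depending on the orderings, such that:
\begin{description}
\item (i) $|F_z|_{\mathsf{TV}}\le e^{A(1+|z|^2)}$ for $|z|\le\sqrt n/100$;
\item (ii) for $k\in\mathcal I_n$, $F_{z_k}$ is a sub-probability measure and,
averaging over the orderings,
$\EE\|\hat F^{(k)}-F_{z_k}\|_\infty\le C_R\,n^{-1/4}\log n$.
\end{description}
\end{lemma}

\noindent\textsc{Proof.}
For a non-empty set $B$ of at most $n$ entries, let $a$ and $b$ be the numbers
of its members in $Y^+$ and $Y^-$. Let $\kappa_B$ be the law of
$\hat\theta_n^\ast$ given that the set of entries appearing in the resample is
exactly $B$. This law does not depend on the sample from which $B$ is drawn. If
$B$ is contained in that sample, the probability of drawing exactly $B$ is a
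number $w_{a+b}$, and $\sum_j\binom njw_j=1$. With $I_k$ the set of entries that
define $\hat F^{(k)}$, we thus have
$\hat F^{(k)}=\sum_{B\subseteq I_k}w_{a+b}\kappa_B$.

Let $\tilde F^{(k)}$ be this sum restricted to $a,b\le0.4n$. In a resample from
$I_k$, the counts $a$ and $b$ have means $(1-e^{-1})n/2+o(n)\le0.33n$, and they
change by at most one when one draw is changed. By the bounded differences
inequality, $|\hat F^{(k)}-\tilde F^{(k)}|_{\mathsf{TV}}\le2e^{-2(0.07)^2n}$.
Define
\[
F_z:=\sum_{B:\ a,b\le0.4n}\frac{(k)_a\,(n-k)_b}{(N)_a\,(N)_b}\,w_{a+b}\,\kappa_B,
\qquad k=n/2+z\sqrt n\in\mathbb C .
\]
This is a polynomial in $z$, and $F_{z_k}=\EE\tilde F^{(k)}$ for
$k\in\mathcal I_n$.

(i) Let $|z|\le\sqrt n/100$ and let $k_0$ be an integer nearest to
$\operatorname{Re}k$. For $0\le j<0.4n$ we have $k_0-j\ge0.08n$, and hence
\[
\frac{|k-j|^2}{(k_0-j)^2}\le\Big(1+\frac1{0.16n}\Big)^2
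+\frac{n|z|^2}{(0.08n)^2}\le e^{A(1+|z|^2)/n}
\]
for an absolute $A$. The same bound holds with $n-k$ and $n-k_0$ in place of $k$
and $k_0$. There are $\binom Na\binom Nb$ sets of type $(a,b)$. By Vandermonde's
identity,
\[
|F_z|_{\mathsf{TV}}\le e^{A(1+|z|^2)}
\sum_{a,b}\binom{k_0}a\binom{n-k_0}bw_{a+b}=e^{A(1+|z|^2)} .
\]

(ii) Fix $k\in\mathcal I_n$ and a Borel set $V$. Write
$\tilde F^{(k)}(V)=\sum_{a,b\le0.4n}p_{ab}U_{ab}$, where
$p_{ab}:=\binom ka\binom{n-k}bw_{a+b}$ and $U_{ab}$ is the average of
$\kappa_B(V)$ over the subsets of $I_k$ of type $(a,b)$. For each of the two
lists, the factor in Lemma~\ref{lem:var} is at most
$2R\sqrt n/(0.1n)=20R/\sqrt n$. Since the orderings are independent, the map
from $\kappa_B(V)$ to $U_{ab}$ is the tensor product of the two conditional
expectations, so the same factor applies to it. As $0\le\kappa_B(V)\le1$, we get
$\mathbb V[U_{ab}]\le20Rn^{-1/2}\,\EE U_{ab}$. Since $\sum p_{ab}\le1$, the
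Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:var}
\mathbb V[\tilde F^{(k)}(V)]\le20Rn^{-1/2}F_{z_k}(V).
\end{equation}

We finish with the dyadic argument of Rademacher and Menshov. Choose nested
half-lines $\emptyset=V_0\subseteq\dots\subseteq V_{2^H}=\RR$, open or closed,
with $2^H=O(n)$, such that every $(-\infty,u]$ lies between two of them whose
$F_{z_k}$-measures differ by at most $1/n$. Then
\[
\|\tilde F^{(k)}-F_{z_k}\|_\infty\le
\max\nolimits_i|(\tilde F^{(k)}-F_{z_k})(V_i)|+1/n .
\]
At each level $l=0,\dots,H$, the blocks $V_{(i+1)2^l}\setminus V_{i2^l}$ are
disjoint. By (\ref{eq:var}), the largest deviation among them has second moment
at most $20Rn^{-1/2}$. Every $V_i$ is a disjoint union of at most one block per
level. The expected maximum is therefore at most
$(H+1)(20R)^{1/2}n^{-1/4}$.\eop

\medskip
\noindent\textsc{Proof of Theorem~\ref{thm:main}: (a) implies (b).}

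\emph{Step 1: labels.} First let $\psi_n$ be scalar, with $|\psi_n|\le1$ and
mean zero under $P_n$. Attach to the observations labels $\xi_i\in\{-1,1\}$ with
$\EE[\xi_i|D_n]=\psi_n(X_i)$. Given the data, the labels are independent of each
other, of $m$ and of the resampling. The number $K$ of positive labels is
binomial with parameters $(n,1/2)$. Given the labels, the observations are
independent with laws $(1\pm\psi_n)\,dP_n$.

Fix $R\ge1$, and let the lists $Y^\pm$ be i.i.d.\ samples from these two laws.
Take the lists, their orderings, $K$ and $m$ to be mutually independent. Since
$\hat F_n$ does not depend on the order of the data, $(K,m,\hat F_n)$ and
$(K,m,\hat F^{(K)})$ have the same law on the event $\{K\in\mathcal I_n\}$.

\emph{Step 2: the distance from normality hardly depends on $K$.} Put
$\epsilon_n:=n^{-1/4}\log^2n$ and, with $F_z$ from Lemma~\ref{lem:approx},
\[
L(F):=\Lambda\big(\max\{d(F),\epsilon_n\}^{-2}\big),\qquad
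L_0:=\min_{k\in\mathcal I_n}L(F_{z_k}).
\]
Note that $L_0$ is a function of the lists alone. We claim that for every
$\delta>0$ there is a $C_\delta$ such that, for large $n$ and all lists,
\begin{equation}\label{eq:count}
\#\{k\in\mathcal I_n:\ L(F_{z_k})>L_0+C_\delta\}\le\delta\sqrt n .
\end{equation}
Suppose not, and define $\ell$ by $\Lambda(e^{2\ell})=L_0+C_\delta$. Then $\ell$
is large if $C_\delta$ is. At the points counted in (\ref{eq:count}),
$\max\{d(F_{z_k}),\epsilon_n\}\le e^{-\ell}$. In particular, $\ell\le\log n$.
Keeping every $\lceil\sqrt n/\ell\rceil$-th of these points leaves at least
$\delta\ell/2$ points that are at least $1/\ell$ apart. Lemma~\ref{lem:prop} and
(\ref{eq:scale}) then give $L_0\ge L_0+C_\delta-3C_1$. This is impossible if
$C_\delta>3C_1$, and the claim follows.

Since $\PP(K=k)\le n^{-1/2}$, (\ref{eq:count}) shows that
$L(F_{z_K})=L_0+O_p(1)$ on $\{K\in\mathcal I_n\}$. On the same event,
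Lemma~\ref{lem:approx}(ii) gives
$\|\hat F^{(K)}-F_{z_K}\|_\infty=o_p(\epsilon_n)$. Hence
\begin{equation}\label{eq:tight}
L(\hat F^{(K)})=L_0+O_p(1)\quad\text{on }\{K\in\mathcal I_n\}.
\end{equation}

\emph{Step 3: the decision is asymptotically independent of $K$.} Since $m$ is
independent of $L_0$, Assumption~\ref{ass:disp} implies that
$|\Lambda(m)-L_0|\pto\infty$. Consider
$m\max\{d(\hat F^{(K)}),\epsilon_n\}^2$. By (\ref{eq:tight}) and the Lipschitz
property of $\Lambda$, it tends in probability to zero on $\{\Lambda(m)<L_0\}$
and to infinity on the complement. By Assumption~\ref{ass:size},
$m\epsilon_n^2\to0$, so the same is true of $m\,d(\hat F^{(K)})^2$.
Lemma~\ref{lem:ks} now yields
\[
\pi(m,\hat F^{(K)})=(1-\eta)\,\II_{\{\Lambda(m)<L_0\}}+o_p(1)
\quad\text{on }\{K\in\mathcal I_n\}.
\]
The leading term is independent of $K$, and
$\PP(K\notin\mathcal I_n)\le1/(4R^2)$ by Chebyshev's inequality. Letting
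$n\to\infty$ and then $R\to\infty$, we find that
\begin{equation}\label{eq:K}
\sup\nolimits_{|g|\le1}\big|\EE[(\II_{\An}-\PP(\An))\,g(K)]\big|\to0 .
\end{equation}

\emph{Step 4: removing the labels.} Let $t\in\RR$ and
$\bar S_n:=n^{-1/2}\sum\psi_n(X_j)$. Expanding logarithms and using the law of
large numbers,
\[
\EE\big[e^{it(2K-n)/\sqrt n}\,\big|\,D_n\big]
=\prod_{j=1}^n\Big(\cos\frac t{\sqrt n}+i\psi_n(X_j)\sin\frac t{\sqrt n}\Big)
=c_ne^{it\bar S_n}+o_p(1),
\]
where $c_n:=\exp\{-t^2(1-\EE\psi_n^2)/2\}\ge e^{-t^2/2}$ and the remainder is
bounded. Thus (\ref{eq:K}) gives
$\EE[(\II_{\An}-\PP(\An))e^{it\bar S_n}]\to0$. By rescaling, this holds for any
uniformly bounded $\psi_n$ with mean zero.

Now let $S_n$ be a standard sum and $t\in\RR^p$. Truncate $t'\psi_n$ at a level
$M$ and recenter it. By uniform integrability, the resulting change in $t'S_n$
tends to zero in $L^2$ as $M\to\infty$, uniformly in $n$. Therefore
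\[
\EE[\II_{\An}e^{it'S_n}]-\PP(\An)\,e^{-|t|^2/2}\to0 .
\]
It suffices to prove (\ref{eq:main}) along subsequences on which $\PP(\An)$
converges. If the limit is zero, there is nothing to prove. Otherwise L\'evy's
continuity theorem gives $S_n\dto Z$ conditionally on $\An$. Then
$\hat\rho_n\dto f(Z)$ conditionally on $\An$, by the continuous mapping theorem.
Uniformity in $s$ follows from P\'olya's theorem.\eop

\medskip
\noindent\textsc{Proof of Theorem~\ref{thm:main}: (b) implies (a).}
Suppose that Assumption~\ref{ass:disp} fails. Then, along a subsequence, there
are constants $x_n$ such that $\Lambda(m)-x_n$ converges in law to a variable
$\Upsilon\in[-\infty,\infty]$ with $\PP(|\Upsilon|\le1)>0$. By
Assumption~\ref{ass:size}, $x_n\to\infty$ and $x_n\le\Lambda(n)+1$. Choose
integers $\nu=\nu_n\to\infty$ with $(\log(2\nu\log\nu))^2=x_n+o(1)$. This is
possible because the increments of the left side in $\nu$ tend to zero. Define
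\[
h(x):=\tfrac12\sin^\nu(x/\nu)=\sum_{|j|\le\nu}c_je^{ijx/\nu},\qquad
g(x):=\sum_{|j|\le\nu}c_je^{j^2/(2\nu^2)}e^{ijx/\nu}.
\]
The function $g$ is real, and $\EE g(x+Z)=h(x)$ for $Z\sim\NN(0,1)$. Since
$\sum|c_j|=1/2$, both $|g|$ and $|g'|$ are at most one.

Let $\Psi\not\equiv0$ be smooth and supported in $[1,2]$, with $|\Psi'|<\Phi'$.
For $|c|\le1$, $Q_c:=\Phi+c\Psi$ is a strictly increasing cdf with the same
quartiles as $\Phi$. By (\ref{eq:equiv}), which holds for any cdf, $d(Q_c)$ lies
between two positive multiples of $|c|$.

Let $X_i\sim\NN(0,I_2)$ and $W=(W_1,W_2)':=\sqrt n\,\bar X_n$. Let $\tilde W_1$
be $W_1$ rounded down to a multiple of $n^{-1/4}$, and let $U$ be the fractional
part of $W_2\log n$. Consider
\[
\hat\theta_n:=Q_{g(\tilde W_1)}^{-1}(U),
\]
with $\hat\theta_n:=0$ if $U=0$. Inside the square $[-\log n,\log n]^2$, the set
of values of $W$ for which $\hat\theta_n\le u$ is a disjoint union of
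$O(n^{1/4}\log^3n)$ rectangles. The multivariate Berry-Esseen theorem (G\"otze,
1991) bounds the error of the normal approximation on convex sets by a constant
times $n^{-1/2}$ times the standardized third absolute moment. Also, the sample
variance is $I_2+O_p(n^{-1/2})$. Hence the bootstrap law of $W^\ast$ differs
from $\NN(W,I_2)$ by $O_p(n^{-1/2})$, uniformly over rectangles.

Under $\NN(W,I_2)$, $U^\ast$ is independent of $W_1^\ast$. By Poisson summation,
its density on $[0,1]$ is $1+O(e^{-2\pi^2\log^2n})$. Rounding changes $g$ by at
most $n^{-1/4}$. Since $Q_c$ is affine in $c$, we conclude that
\[
\|\hat F_n-Q_{h(W_1)}\|_\infty=O_p(n^{-1/4}\log^3n)=o_p(m^{-1/2}).
\]

Next, $\log h(W_1)^{-2}=2\nu\log\nu-2\nu\log|W_1|+O_p(1)$, and therefore
\[
\Lambda(h(W_1)^{-2})=x_n-2\log|W_1|+o_p(1).
\]
It follows that $(W_1,\Lambda(m)-\Lambda(h(W_1)^{-2}))$ converges in law to
$(Z,\Upsilon+2\log|Z|)$, with $Z$ and $\Upsilon$ independent. The second
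component of the limit is non-zero almost surely. Both $m$ and $h(W_1)^{-2}$
diverge, and the derivative of $\Lambda$ in $\log t$ vanishes at infinity. Thus
$m\,h(W_1)^2$ tends to zero or to infinity according to the sign of
$\Lambda(m)-\Lambda(h(W_1)^{-2})$. By Lemma~\ref{lem:ks},
\[
\PP(\{W_1\le s\}\cap\An)\to(1-\eta)\int_{-\infty}^s
\PP(\Upsilon<-2\log|w|)\,d\Phi(w),\qquad s\le\infty.
\]
The integrand is not a.e.\ constant, because $\PP(|\Upsilon|\le1)>0$. Hence
(\ref{eq:main}) fails for $\hat\rho_n=W_1$ and some $s$.\eop

\section{additional proofs}\label{app:add}

\noindent\textsc{Proof of Proposition~\ref{prop:fail}.}
We have $W_n=q_m+Z-x$ with $Z\sim\NN(0,1)$. As $q_m\to\infty$, $T_n=Z$ with
probability approaching one. The distance of the leading term in (\ref{eq:exG})
from the Gaussian family lies between $\Phi(-W_n)/2$ and $\Phi(-W_n)$, and the
remainder is $o_p(m^{-1/2})$. In particular, $\hat d_n\pto0$. By Mills' ratio,
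\[
\sqrt m\,\Phi(-W_n)=\Phi(-q_m-(Z-x))/\Phi(-q_m)
\]
tends to zero if $Z>x$ and to infinity if $Z<x$. For both versions of the test,
(\ref{eq:ks}) then gives $\PP^\ast(\An)=(1-\eta)\II_{\{Z>x\}}+o_p(1)$.\eop

\medskip
\noindent\textsc{Proof of Proposition~\ref{prop:old}.}
The conditional limit in (i) and all of (ii) follow from (\ref{eq:ks}). The left
side of (\ref{eq:full}) is at most $\EE|\PP^\ast(\An)-\PP(\An)|$, which vanishes
because $\PP^\ast(\An)\pto1-\eta$.\eop

\medskip
\noindent\textsc{Proof of Theorem~\ref{thm:dich}.}
Uniform integrability gives $n^{-1}\sum\psi_n(X_i)\psi_n(X_i)'\pto I_p$ and
$\max_i|\psi_n(X_i)|=o_p(\sqrt n)$. By Lindeberg's theorem,
$S_n^\ast-S_n\overset{d^\ast}{\rightarrow}_p\NN(0,I_p)$. Let $F_x$ be the law of
$f(x+Z)$. The map that sends a law to its image under $f$ is weakly continuous
at absolutely continuous laws. Hence the conditional law of
$r_n(\hat\theta_n^\ast-\theta_n)$ converges in distribution, for the weak
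topology, to $F_S$ with $S\sim\NN(0,I_p)$.

(ii) Here $F_x=\NN(a+b'x,|b|^2)$ with $b\ne0$. Thus $r_n\hat\sigma_n\pto|b|$ and
$T_n=f(S_n)/|b|+o_p(1)$. Theorem~\ref{thm:main} applies to $\hat\rho_n=T_n$.

(i) No $F_x$ is degenerate, since $f$ is not a.e.\ constant. Suppose that $F_x$
is Gaussian for all $x$ in a set of positive measure. For $x\in\mathbb C^p$, let
$\EE_x$ denote integration against the analytic extension of the $\NN(x,I_p)$
density. Since $f$ has all moments under one of these laws, the Cauchy-Schwarz
inequality shows that $\mu(x):=\EE_xf$ and $v(x):=\EE_xf^2-\mu(x)^2$ are entire.
For real $s$, the identity
\[
\EE_xe^{isf}=\exp\{is\mu(x)-s^2v(x)/2\}
\]
holds on a subset of $\RR^p$ of positive measure, and hence on $\mathbb C^p$.
Taking moduli,
\[
-s\operatorname{Im}\mu(x)-s^2\operatorname{Re}v(x)/2
\le|\operatorname{Im}x|^2/2\quad\text{for all }s\in\RR .
\]
So $\operatorname{Re}v\ge0$, and $v$ is constant by Liouville's theorem applied
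to $e^{-v}$. Maximizing over $s$ gives
$|\operatorname{Im}\mu(x)|\le\sqrt v\,|\operatorname{Im}x|$. A harmonic function
of linear growth is affine, so $\mu$ is affine. By completeness of the Gaussian
location family, $f=\mu$ a.e., contrary to the hypothesis.

Thus $F_S$ is almost surely neither Gaussian nor degenerate. Weak limits of
Gaussian laws are Gaussian or degenerate, so $\liminf d(F_n)>0$ for any sequence
$F_n$ that converges weakly to such a law. By Skorokhod representation and the
affine invariance of $d$, we get $1/d(\hat F_n)=O_p(1)$. Now use
(\ref{eq:equiv}) and Proposition~\ref{prop:old}(ii).\eop

\medskip
\noindent\textsc{Proof of Corollary~\ref{cor:unif}.}
If (\ref{eq:unif}) fails, there are $P_n\in\mathcal P$ such that, along a
subsequence, $\PP(\An)\ge\epsilon$ and the inner supremum stays away from zero.
Along a further subsequence, either part (i) of Theorem~\ref{thm:dich} applies,
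or part (ii) applies with $a=0$. Both cases give a contradiction.\eop

\medskip
\noindent\textsc{Proof of Theorem~\ref{thm:par}.}
Fix $R\ge1$ and let $L(z):=\Lambda(d(F_{n,z})^{-2})\in[1,\infty]$. Let $L_0$ be
its minimum over the real ball $\{|z|\le R\}$, attained at $z_0$. Suppose that
$L_0<\infty$ and that $E:=\{|z|\le R:L(z)>L_0+C\}$ has volume at least $\delta$.
Using polar coordinates around $z_0$, some line through $z_0$ meets $E$ in a set
of length at least $\delta'=\delta'(\delta,R,p)>0$. Define $\ell$ by
$\Lambda(e^{2\ell})=L_0+C$. A maximal $1/\ell$-separated subset of this
intersection has at least $\delta'\ell/2$ points. Apply Lemma~\ref{lem:prop} on
the complexified line, with $2R$ in place of $R$ and a larger $A$. Together with
(\ref{eq:scale}), it gives $L(z_0)\ge L_0+C-3C_1$, which is false for large $C$.

Since $Z_n$ has a bounded density, it follows that $L(Z_n)=L_0+O_p(1)$ on
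$\{|Z_n|\le R\}$. Assumption~\ref{ass:disp} implies that $m\pto\infty$. As in
Step 3 of the proof of Theorem~\ref{thm:main}, on this event
\[
\PP^\ast(\An)=(1-\eta)\,\PP(\Lambda(m)<L_0)+o_p(1).
\]
This also holds if $L_0=\infty$, since then $d(\hat F_n)=0$ on the event. The
leading term is non-random and $R$ is arbitrary. Hence
$\EE|\PP^\ast(\An)-\PP(\An)|\to0$, which implies (\ref{eq:full}).\eop

\section*{references}

\begin{description}
\item \textsc{Aamand, A., M. Aliakbarpour, J.Y. Chen, S. Narayanan and S.
Silwal} (2025). On the structure of replicable hypothesis testers.
\textsc{arXiv}:2507.02842.

\item \textsc{Andrews, D.W.K.} (2000). Inconsistency of the bootstrap when a
parameter is on the boundary of the parameter space. \emph{Econometrica} 68,
399--405.

\item \textsc{Andrews, D.W.K., X. Cheng and P. Guggenberger} (2020). Generic
results for establishing the asymptotic size of confidence sets and tests.
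\emph{Journal of Econometrics} 218, 496--531.

\item \textsc{Andrews, I.} (2018). Valid two-step identification-robust
confidence sets for GMM. \emph{Review of Economics and Statistics} 100,
337--348.

\item \textsc{Angelini, G., G. Cavaliere and L. Fanelli} (2022). Bootstrap
inference and diagnostics in state space models: with applications to dynamic
macro models. \emph{Journal of Applied Econometrics} 37, 3--22.

\item \textsc{Angelini, G., G. Cavaliere and L. Fanelli} (2024). An
identification and testing strategy for proxy-SVARs with weak proxies.
\emph{Journal of Econometrics} 238, 105604.

\item \textsc{Beran, R.} (1997). Diagnosing bootstrap success. \emph{Annals of
the Institute of Statistical Mathematics} 49, 1--24.

\item \textsc{Cavaliere, G., L. Fanelli and I. Georgiev} (2025). Bootstrap
diagnostic tests. \textsc{arXiv}:2509.01351.

\item \textsc{de Chaisemartin, C. and X. D'Haultf\oe uille} (2024). Under the
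null of valid specification, pre-tests cannot make post-test inference liberal.
\textsc{arXiv}:2407.03725.

\item \textsc{Fang, Z. and A. Santos} (2019). Inference on directionally
differentiable functions. \emph{Review of Economic Studies} 86, 377--412.

\item \textsc{G\"otze, F.} (1991). On the rate of convergence in the
multivariate CLT. \emph{Annals of Probability} 19, 724--739.

\item \textsc{Guggenberger, P.} (2010). The impact of a Hausman pretest on the
asymptotic size of a hypothesis test. \emph{Econometric Theory} 26, 369--382.

\item \textsc{Impagliazzo, R., R. Lei, T. Pitassi and J. Sorrell} (2022).
Reproducibility in learning. \emph{Proceedings of the 54th ACM Symposium on
Theory of Computing}, 818--831.

\item \textsc{Junare, P.S.} (2026). Two Gaussians, too many: a bootstrap-based
approach to assess identifiability in non-Gaussian structural vector
autoregressions. \textsc{arXiv}:2607.17275.

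\item \textsc{Leeb, H. and B.M. P\"otscher} (2005). Model selection and
inference: facts and fiction. \emph{Econometric Theory} 21, 21--59.

\item \textsc{Nazarov, F., M. Sodin and A. Volberg} (2003). Local
dimension-free estimates for volumes of sublevel sets of analytic functions.
\emph{Israel Journal of Mathematics} 133, 269--283.

\item \textsc{Sarfati, R. and V. Vilfort} (2026). Integrating diagnostic checks
into estimation. \textsc{arXiv}:2604.16690.

\item \textsc{Stanley, R.P.} (2013). \emph{Algebraic combinatorics: walks,
trees, tableaux, and more}. Springer: NY.

\item \textsc{Tian, X. and J. Taylor} (2018). Selective inference with a
randomized response. \emph{Annals of Statistics} 46, 679--710.
\end{description}

\end{document}
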